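# A Short Proof of the Steinwart–Fischer Covering Number Bounds for Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short elementary proof of the explicit bound of Steinwart and Fischer on the log-covering numbers of Gaussian reproducing kernel Hilbert spaces, with the same constant and for all dimensions, widths, and accuracies. The bound follows by evaluating one generating function at a suitable point. Two other points give their remaining isotropic bounds.

**Keywords** Gaussian kernels, Covering numbers, Chernoff bound

## 1 Introduction

Learning rates for kernel methods depend on the size of the unit ball of a reproducing kernel Hilbert space (RKHS), and this size is commonly measured by covering numbers, see [8, Chapters 6 and 7]. For the Gaussian kernel
$$
k_\sigma(x,x'):=\exp\bigl(-\sigma^2\|x-x'\|^2\bigr),\qquad x,x'\in X\subseteq\mathbb R^d,
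$$
the width $\sigma>0$ is usually adapted to the sample size, as in [3, 4]. One therefore needs bounds whose constants are known functions of the parameters.

To fix notation, let $\|\cdot\|$ be the Euclidean norm, $B_2^d$ its closed unit ball, $H_\sigma(X)$ the real RKHS of $k_\sigma$, and $\ell_\infty(X)$ the bounded functions on $X$ with the supremum norm. An *$\varepsilon$-net* of a subset $A$ of a normed space is a set of centers of closed $\varepsilon$-balls that cover $A$. The least size of such a net is $\mathcal N(A,\varepsilon)$. For an operator $T$ on a space with closed unit ball $B$ we put $\mathcal H(T,\varepsilon):=\log\mathcal N(TB,\varepsilon)$.

For the embedding of $H_\sigma([0,1]^d)$ into $\ell_\infty([0,1]^d)$, Zhou [12] obtained a bound of order $\log^{d+1}(1/\varepsilon)$. Kühn [5] showed that the exact order is $\log^{d+1}(1/\varepsilon)/(\log\log(1/\varepsilon))^d$. Steinwart and Fischer [9] then proved a bound of this order on $B_2^d$ that holds for all $0<\varepsilon\le1$ and is explicit in $\sigma$ and $d$. This is Theorem 2.1 below, and our aim is to simplify its proof.

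The original proof [9, Lemmas 3.1–3.5] follows Kühn in truncating an orthonormal basis $(e_\alpha)$ of $H_\sigma(B_2^d)$ at a degree $N$ and covering the finite-dimensional part by a volume argument. Most of the work goes into choosing $N$. Kühn's error bound $((2\sigma^2)^N/N!)^{1/2}$ is estimated by Stirling's formula, the result is inverted by means of Lambert's $W$-function, and a quotient of $\log$ and $W$ is maximized to return to elementary functions.

We keep the truncation and the volume argument, but bound the squared truncation error by
$$
\sum_{|\alpha|>m}e_\alpha(x)^2\le t^{-m}e^{2\sigma^2t},\qquad x\in B_2^d,\ t>1.
$$
The logarithm of the right-hand side is affine in $m$, so the inversion problem disappears. Indeed, for $t=\log(4/\varepsilon)$ and $m=2(1+\sigma^2)\,t/\log t$ the right-hand side *equals* $(\varepsilon/4)^2$. This identity produces both the double logarithm and the factor $2(1+\sigma^2)$ in Theorem 2.1. The resulting proof needs no Stirling formula, no $W$-function, and no optimization. Nor does it need the theorem that $(e_\alpha)$ is an orthonormal basis.

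The ingredients themselves are known. The functions $e_\alpha$ are those of Steinwart, Hush, and Scovel [10], see also Minh [6]. Their truncation, again with a factorial error bound, is studied by Cotter, Keshet, and Srebro [2]. The displayed inequality is Chernoff's bound [1] for a Poisson tail, a device also known as Rankin's trick [7]. Our contribution is the observation that this bound, with $t$ left free, leads directly to the constants of [9].

Section 2 states the bounds, and Section 3 proves them.

## 2 Main Results

All four theorems in this section are due to Steinwart and Fischer and carry the same numbers as in [9]. The first is the main one. We include the other three because each takes only a few more lines.

### 2.1 Isotropic Gaussian Kernels

We write $I_\sigma$ for the embedding $\mathrm{Id}:H_\sigma(B_2^d)\to\ell_\infty(B_2^d)$. For real $s\ge0$ we use the generalized binomial coefficient
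$$
\binom{s+d}{d}:=\prod_{i=1}^d\Bigl(1+\frac si\Bigr).\tag{1}
$$

**2.1 Theorem** *Let $d\ge1$, $\sigma>0$, and $0<\varepsilon\le1$. Then*
$$
\mathcal H(I_\sigma,\varepsilon)\le\binom{2e(1+\sigma^2)+d}{d}\cdot e^{-d}\cdot\frac{\log^{d+1}(4/\varepsilon)}{\bigl(\log\log(4/\varepsilon)\bigr)^d}.
$$

By the lower bound in [5], the order in $\varepsilon$ cannot be improved. Takhanov [11] has since given bounds for general kernels that are asymptotically tight for the Gaussian kernel on a box. They rest on eigenvalue estimates, the entropy of ellipsoids, and the dual Sudakov inequality. We know of no earlier proof of Theorem 2.1 with its explicit constant other than the one in [9].

The constants in the next two theorems involve Lambert's function. For $z>0$, $W(z)$ is the unique $w>0$ with $we^w=z$, and this definition is all we will use. The first of the two theorems gives a better constant for small $\varepsilon$.

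**2.2 Theorem** *Let $d\ge1$, $\sigma>0$, and $0<\varepsilon\le\varepsilon_0\le4\exp(-e^{1+\sigma^{-2}})$. Put $y_0:=\log(4/\varepsilon_0)$, $w:=W\bigl(\frac{y_0}{e\sigma^2}\bigr)$, and $x_0:=2y_0/w$. Then*
$$
\mathcal H(I_\sigma,\varepsilon)\le\binom{x_0+d}{d}\cdot\Bigl(\frac{\log y_0}{y_0}\Bigr)^d\cdot\frac{\log^{d+1}(4/\varepsilon)}{\bigl(\log\log(4/\varepsilon)\bigr)^d}.
$$

The second has the polynomial form that is used in oracle inequalities.

**2.3 Theorem** *Let $d\ge1$, $\sigma>0$, $p>0$, and $0<\varepsilon\le1$. Put $q:=\frac p{d+1}$, $w:=W\bigl(\frac1{q\sigma^2}\bigr)$, and $t_0:=\frac{2\cdot4^q}{eqw}\,e^{1/w}$. Then*
$$
\mathcal H(I_\sigma,\varepsilon)\le\binom{t_0+d}{d}\cdot\frac{4^q}{eq}\cdot\varepsilon^{-p}.
$$

In [9], Theorem 2.3 requires maximizing a further function involving $W$. Here all three theorems come from one estimate, Lemma 3.1, by three choices of $t$.

### 2.2 Anisotropic Gaussian Kernels

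For $\boldsymbol\sigma\in(0,\infty)^d$ let $D_{\boldsymbol\sigma}:=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and let $H_{\boldsymbol\sigma}(X)$ be the RKHS of the kernel $k_{\boldsymbol\sigma}(x,x'):=k_1(D_{\boldsymbol\sigma}x,D_{\boldsymbol\sigma}x')$ on $X$. The last theorem carries the preceding bounds over to these spaces.

**2.4 Theorem** *Let $X\subseteq\mathbb R^d$ be non-empty and bounded, $\boldsymbol\sigma\in(0,\infty)^d$, and $0<\varepsilon\le1$. Then, with $D_{\boldsymbol\sigma}X$ covered by Euclidean balls,*
$$
\mathcal H\bigl(\mathrm{Id}:H_{\boldsymbol\sigma}(X)\to\ell_\infty(X),\varepsilon\bigr)\le\mathcal N(D_{\boldsymbol\sigma}X,1)\cdot\mathcal H(I_1,\varepsilon).
$$

For this theorem we claim no new idea. Our proof condenses the one in [9, Section 3.3].

## 3 Proofs

We use three standard facts.

**(a)** Let $\Phi$ be a feature map of a kernel $k$ on $X$, that is, a map into a Hilbert space with $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Then the closed unit ball of the RKHS of $k$ is $\{\langle a,\Phi(\cdot)\rangle:\|a\|\le1\}$. This is [8, Theorem 4.21]. The infimum defining the norm there is attained by projecting $a$ onto the closed span of $\Phi(X)$.

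**(b)** For $\delta>0$, the ball $B_2^n$ has a $\delta$-net with at most $(1+2/\delta)^n$ points. Indeed, a maximal $\delta$-separated subset is a $\delta$-net, and the open balls of radius $\delta/2$ around its points are disjoint and lie in $(1+\delta/2)B_2^n$. Now compare volumes.

**(c)** If $0\le m\le\lambda s$ and $\lambda\ge1$, then $\binom{m+d}{d}\le\lambda^d\binom{s+d}{d}$. This follows from (1), since $1+m/i\le\lambda(1+s/i)$. The same rescaling is used in [9, Lemma 3.4].

### 3.1 Isotropic Gaussian Kernels

In this subsection $0<\varepsilon\le1$ and $y:=\log(4/\varepsilon)$. Note that $y\ge\log4>1$.

**3.1 Lemma** *For every $t>1$ we have*
$$
\mathcal H(I_\sigma,\varepsilon)\le\binom{m+d}{d}\cdot y,\qquad\text{where}\quad m:=\frac{2(y+\sigma^2t)}{\log t}.
$$

*Proof.* For $\alpha\in\mathbb N_0^d$ and $x\in B_2^d$ let, in the usual multi-index notation,
$$
e_\alpha(x):=\sqrt{\frac{(2\sigma^2)^{|\alpha|}}{\alpha!}}\;x^\alpha\,e^{-\sigma^2\|x\|^2}.
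$$
Multiplying the exponential series of $\exp(2\sigma^2t\,x_ix_i')$ for $i=1,\dots,d$ gives
$$
\sum_\alpha t^{|\alpha|}e_\alpha(x)e_\alpha(x')=\exp\Bigl(\sigma^2\bigl(2t\langle x,x'\rangle-\|x\|^2-\|x'\|^2\bigr)\Bigr).\tag{2}
$$
With $1$ in place of $t$, the right-hand side is $k_\sigma(x,x')$. Hence $\sum_\alpha e_\alpha(x)^2=1$, and by (a) every $f$ in the unit ball of $H_\sigma(B_2^d)$ has the form $f=\sum_\alpha a_\alpha e_\alpha$ with $\sum_\alpha a_\alpha^2\le1$. With the given $t$ and $x'=x$, identity (2) yields
$$
\sum_{|\alpha|>m}e_\alpha(x)^2\le t^{-m}\sum_\alpha t^{|\alpha|}e_\alpha(x)^2\le t^{-m}e^{2\sigma^2t}=e^{-2y}=(\varepsilon/4)^2.\tag{3}
$$

The number of $\alpha$ with $|\alpha|\le m$ is $n:=\binom{\lfloor m\rfloor+d}{d}\le\binom{m+d}{d}$. By (b) and $\varepsilon\le1$, the ball $B_2^n$ has a $\frac{3\varepsilon}4$-net with at most $(1+\frac8{3\varepsilon})^n\le(4/\varepsilon)^n$ points. Given $f$ as above, choose a point $b$ of this net within distance $\frac{3\varepsilon}4$ of $(a_\alpha)_{|\alpha|\le m}$. The Cauchy–Schwarz inequality and (3) give, for all $x\in B_2^d$,
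$$
\Bigl|f(x)-\sum_{|\alpha|\le m}b_\alpha e_\alpha(x)\Bigr|
\le\Bigl|\sum_{|\alpha|\le m}(a_\alpha-b_\alpha)e_\alpha(x)\Bigr|+\Bigl|\sum_{|\alpha|>m}a_\alpha e_\alpha(x)\Bigr|
\le\frac{3\varepsilon}4+\frac\varepsilon4.
$$
So the functions $\sum_{|\alpha|\le m}b_\alpha e_\alpha$ form an $\varepsilon$-net, and $\mathcal H(I_\sigma,\varepsilon)\le ny$. ∎

*Proof of Theorem 2.1.* Take $t:=y$ in Lemma 3.1. Then
$$
m=\lambda\cdot2e(1+\sigma^2)\qquad\text{with}\qquad\lambda:=\frac y{e\log y}.
$$
The inequality $eu\le e^u$ for $u=\log y$ shows $\lambda\ge1$. Hence (c) gives
$$
\mathcal H(I_\sigma,\varepsilon)\le\binom{2e(1+\sigma^2)+d}{d}\cdot\Bigl(\frac y{e\log y}\Bigr)^d\cdot y,
$$
as claimed. ∎

*Proof of Theorem 2.2.* The assumption means $y\ge y_0\ge e^{1+\sigma^{-2}}$, and in particular $\varepsilon<1$. Thus $we^w=\frac{y_0}{e\sigma^2}\ge\sigma^{-2}e^{\sigma^{-2}}$, so that $c:=\sigma^2w$ satisfies $c\ge1$ and $y_0=ce^{1+w}$. Take $t:=y/c\ge e^{1+w}$ in Lemma 3.1. Since $\log c\ge0$,
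$$
\frac{\log t}{\log y}=1-\frac{\log c}{\log y}\ge1-\frac{\log c}{\log y_0}=\frac{1+w}{\log y_0}.
$$
Together with $\sigma^2t=y/w$ this gives
$$
m=\frac{2y}w\cdot\frac{1+w}{\log t}\le\frac{2y}w\cdot\frac{\log y_0}{\log y}=\lambda x_0\qquad\text{with}\qquad\lambda:=\frac{y}{\log y}\cdot\frac{\log y_0}{y_0}.
$$
We have $\lambda\ge1$ because $u/\log u$ increases on $[e,\infty)$. Now apply (c). ∎

*Proof of Theorem 2.3.* Take $t:=e^w>1$ in Lemma 3.1, so that $\sigma^2t=\frac1{qw}$. Using $u\le e^u/e$ twice, together with $e^{qy}=4^q\varepsilon^{-q}$, we find
$$
m=\frac2{qw}\Bigl(qy+\frac1w\Bigr)\le\frac2{eqw}\,e^{qy+1/w}=\varepsilon^{-q}\,t_0
\qquad\text{and}\qquad
y\le\frac{4^q}{eq}\,\varepsilon^{-q}.
$$
Now apply (c) with $\lambda:=\varepsilon^{-q}\ge1$ and recall that $q(d+1)=p$. ∎

### 3.2 Anisotropic Gaussian Kernels

*Proof of Theorem 2.4.* Let $z_1,\dots,z_M$ be a $1$-net of $D_{\boldsymbol\sigma}X$ of least size, and put $T_jx:=D_{\boldsymbol\sigma}x-z_j$. Partition $X$ into sets $X_1,\dots,X_M$ with $T_jX_j\subseteq B_2^d$. They are non-empty because $M$ is minimal. Let $U$ be the closed unit ball of $H_1(B_2^d)$, and let $G$ be an $\varepsilon$-net of $U$ in $\ell_\infty(B_2^d)$ of least size.

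Let $f$ lie in the unit ball of $H_{\boldsymbol\sigma}(X)$. A feature map on $X$ restricts to one on $X_j$, so by (a) the restriction $f|_{X_j}$ lies in the unit ball of $H_{\boldsymbol\sigma}(X_j)$. If $\Phi$ is a feature map of $k_1$ on $B_2^d$, then translation invariance makes $\Phi\circ T_j$ a feature map of $k_{\boldsymbol\sigma}$ on $X_j$. By (a) again, $f=u_j\circ T_j$ on $X_j$ for some $u_j\in U$.

Choose $g_j\in G$ with $\|u_j-g_j\|_\infty\le\varepsilon$. The function that equals $g_j\circ T_j$ on $X_j$ for each $j$ is within $\varepsilon$ of $f$ on all of $X$. At most $|G|^M$ functions arise in this way, and $\log|G|^M=\mathcal N(D_{\boldsymbol\sigma}X,1)\cdot\mathcal H(I_1,\varepsilon)$. ∎

## References

[1] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23:493–507, 1952.

[2] A. Cotter, J. Keshet, and N. Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.

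[3] M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.*, 7:1–42, 2013.

[4] M. Farooq and I. Steinwart. Learning rates for kernel-based expectile regression. *Mach. Learn.*, 108:203–227, 2019.

[5] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity*, 27:489–499, 2011.

[6] H. Q. Minh. Further properties of Gaussian reproducing kernel Hilbert spaces. arXiv:1210.6170, 2012.

[7] R. A. Rankin. The difference between consecutive prime numbers. *J. London Math. Soc.*, 13:242–247, 1938.

[8] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

[9] I. Steinwart and S. Fischer. A closer look at covering number bounds for Gaussian kernels. *J. Complexity*, 62:101513, 2021. Statement numbers refer to arXiv:1912.11741.

[10] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52:4635–4643, 2006.

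[11] R. Takhanov. Non-asymptotic spectral bounds on the $\varepsilon$-entropy of kernel classes. arXiv:2204.04512, 2022.

[12] D.-X. Zhou. The covering number in learning theory. *J. Complexity*, 18:739–767, 2002.
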